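\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\la{\lambda}
\def\La{\Lambda}
\def\vep{\varepsilon}
\def\R{\mathbb R}
\def\Tu{T_{\rm up}}
\def\Td{T_{\rm down}}

\title{The minimal time of boundary controllability for 1-D isentropic gas dynamics and Saint-Venant equations, below, at and above the sound speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a sonic state the isentropic gas equations have a vanishing characteristic speed, and the return method gives local boundary controllability in some large time. We determine the minimal time, at the sonic state and at every other uniform state. We assume that $1<\gamma<3$, that both ends are controlled, and that the solutions are of class $C^1$ and without vacuum, with no bound on their size. The minimal time lies between one and two crossing times of the \emph{fastest} wave. Unless the gas is at rest, it is strictly smaller than the time needed by the linearized system. For a critical Saint-Venant flow of depth $H$ in a channel of length $L$, it equals $(2-6\sin\frac{\pi}{18})L/\sqrt{gH}$. At the sonic state we also find the minimal time under any given bound on the amplitude of the Riemann invariants.
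\end{abstract}

{\bf Keywords:}\quad Isentropic gas dynamics, Saint-Venant equations, vanishing characteristic speed, minimal control time, return method

{\bf 2020 MR Subject Classification:}\quad 35L50, 93B05, 76N25

\section{Introduction and main results}

A strictly hyperbolic quasilinear system on $[0,L]$, controlled at both ends, is locally exactly controllable in any time larger than $\max_i L/|\la_i|$, where the $\la_i$ are the characteristic speeds at the equilibrium \cite{LiRao}. This time is infinite when a speed vanishes. Coron, Glass and Wang \cite{CGW} showed that controllability survives if the other waves can move the vanishing speed away from zero. Their trajectory goes to a nearby state, waits there until the slow wave has crossed the interval, and returns. Their first examples are critical Saint-Venant flows and sonic isentropic flows.

Controllability between sub- and supercritical steady flows is due to Gugat \cite{Gugat}, and entropy solutions were studied by Glass \cite{Glass}. For entropy solutions subject to a small $BV$ bound, the minimal time to reach a constant was recently characterized as a limit of linear programs by Zhuo, Liu and Huang \cite{ZLH}. It was estimated up to constants for the full Euler system in \cite{Euler}. Optimal shock-free compression by a piston is an older subject, see Sidorov \cite{Sidorov}. We know of no determination of the minimal control time for classical solutions of unrestricted size near a moving gas.

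Consider the system
\begin{equation}\label{gas}
\rho_t+(\rho u)_x=0,\qquad (\rho u)_t+(\rho u^2+K\rho^\gamma)_x=0,\qquad (t,x)\in[0,T]\times[0,L],
\end{equation}
where $K>0$ and $1<\gamma<3$. The sound speed is $c=\sqrt{K\gamma\rho^{\gamma-1}}$. By a solution we always mean a $C^1$ solution with $\rho>0$. As in \cite{CGW}, no boundary condition is prescribed: the controls are the traces of the solution. Fix a constant state $U^*=(\rho^*,u^*)$ with $\rho^*>0$. We say that \eqref{gas} is \emph{locally controllable at $U^*$ in time $T$} if any two profiles close enough to $U^*$ in $C^1([0,L])$ are the values of a solution at $t=0$ and $t=T$.

Our question is: how short can the detour of the return method be? Stronger waves carry the slow wave away sooner, but they also break sooner.

To state the answer, let $M=|u^*|/c^*$ be the Mach number, and set
\[
\beta=\frac{3-\gamma}{2(\gamma-1)},\qquad N=\beta+1,
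\]
\[
\La_1(c)=M-1+2\beta(c-1),\qquad \La_2(c)=M+1+2N(c-1).
\]
Two times compete, according to whether the slow wave is expelled upstream or downstream. If $M\ge1$, we set $\Tu=+\infty$ and
\begin{equation}\label{Td1}
\Td=\frac{2(1-c_d^{-N})}{M+1},\qquad\text{where } c_d>1 \text{ solves } c_d^N=\frac{2\La_2(c_d)}{M+1}.
\end{equation}
If $M<1$, we set
\begin{equation}\label{Tu}
\Tu=c_u^{-N},\qquad\text{where } c_u\in(0,1] \text{ solves } c_u^N=\La_2(c_u).
\end{equation}
Both roots exist and are unique, the first by convexity and the second because $\La_2(c)-c^N$ increases on $[0,1]$ from a negative value to $M$. For $M<1$ we further let $\mu=1-\frac{1-M}{2N}$, $c_0=1+\frac{1-M}{2\beta}$ and
\begin{equation}\label{Td2}
\Td=\mu^{-N}-\sup_{\bar c>c_0}\frac1{\La_1(\bar c)}\Big[2e(0)-1-\frac{2N}{\mu^{N}}\int_0^{1-\mu}\big(e(0)-e(z)\big)\,dz\Big].
\end{equation}
Here, with $P_\beta$ the Legendre function and $g(c)=c^{-\beta}\big(1-(\max(c,c_0)/\bar c)^\beta\big)$,
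\[
e(z)=(1-z)^\beta\Big\{g(1)+\int_1^{\bar c}g(c)\,\frac{\partial}{\partial c}\Big[P_\beta\Big(1+\frac{2z(c-1)}{(1-z)c}\Big)\Big]dc\Big\}.
\]

Our main result is the following.

\begin{thm}\label{main}
Let $1<\gamma<3$ and $T^*=\dfrac L{c^*}\min(\Tu,\Td)$.
\begin{itemize}
\item[(i)] If $T>T^*$, then \eqref{gas} is locally controllable at $U^*$ in time $T$.
\item[(ii)] If $T<T^*$, there are constant states arbitrarily close to $U^*$ which no solution starting from $U^*$ reaches at time $T$.
\item[(iii)] One has
\[
\frac{L}{|u^*|+c^*}\le T^*<\frac{2L}{|u^*|+c^*},\qquad\text{and}\qquad T^*<\frac{L}{\big||u^*|-c^*\big|}\quad\text{if } u^*\ne0 .
\]
\end{itemize}
\end{thm}

At the sonic state we can also give the exact cost in time of a bound on the amplitude. We measure the amplitude with the Riemann invariants
\[
r=\frac{\gamma-1}4\,u-\frac c2,\qquad s=\frac{\gamma-1}4\,u+\frac c2 .
\]

\begin{thm}\label{amp}
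Let $1<\gamma<3$, $M=1$ and $\delta>0$. If only solutions with $|r-r^*|\le\delta c^*$ and $|s-s^*|\le\delta c^*$ are admitted, then (i) and (ii) hold with $T^*$ replaced by
\[
T_\delta=\frac L{c^*}\Big(1+\frac{2(1+\delta)^{-\beta}-1}{2\beta\delta}\Big)\quad\text{if }\delta\le c_d-1,\qquad T_\delta=T^*\quad\text{if }\delta\ge c_d-1 .
\]
\end{thm}

\begin{rem}
By (iii), the minimal time stays bounded across the sonic state. Moreover the time of \cite{LiRao}, which is sharp for solutions of vanishing amplitude, is minimal only for a gas at rest. For $M$ slightly below $1$ one has $\Td<\mu^{-N}<\Tu$. It is then best to reverse the slow wave and expel it through the end from which it comes.
\end{rem}

\begin{rem}
The data in Theorem \ref{main} are close to $U^*$, but the solutions in general are not. We make no claim for $T=T^*$ or for solutions with shocks.
\end{rem}

The proof of (i) uses the return method \cite{Coron} as in \cite{CGW}, with trajectories made of almost centred waves. The main difficulty is (ii), since a competing solution may change the type of each boundary any number of times. We construct a family of discontinuous entropies which bound the position of the slow wave for every solution, and which give equality in the limit for our trajectories. Entropies defined by Goursat problems are classical in compensated compactness \cite{Serre}. The use of conservation laws to transfer a functional to a characteristic is classical in variational gas dynamics \cite{Shm}.

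By scaling and reflection we may assume that $L=1$, $c^*=1$ and $u^*=M$. From now on the unknown is $U=(r,s)\in\Omega=\{r<s\}$. Then $c=s-r$, and \eqref{gas} reads
\begin{equation}\label{sys}
r_t+\la_1r_x=0,\quad s_t+\la_2s_x=0,\qquad \la_1=2Nr+2\beta s,\quad \la_2=2\beta r+2Ns .
\end{equation}
Thus $\la_2-\la_1=2c$, and $\la_i=\La_i(c)$ when $r=r^*$. The system is invariant under $(t,x)\mapsto(T-t,1-x)$. Two $C^k$ solutions on adjacent time intervals which agree at the common time form a $C^k$ solution. Since $(c^\beta\la_1)_s=\la_2(c^\beta)_s$ and $(c^\beta\la_2)_r=\la_1(c^\beta)_r$, the form
\[
\omega_i=c^\beta(dx-\la_i\,dt)
\]
is closed where $r$ is constant if $i=1$, and where $s$ is constant if $i=2$. We write $a^+=\max(a,0)$.

The paper is organized as follows. Section 2 constructs the trajectories, and Section 3 proves the two theorems. Section 4 evaluates the formulas for shallow water and for a monatomic gas. The entropies are constructed in Appendix A.

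\section{Construction of the reference trajectories}

\begin{defn}
A \emph{return trajectory} is a $C^\infty$ solution $\overline U$ on $[0,T]\times[0,1]$ equal to $U^*$ at $t=0$ and $t=T$. It is
\begin{itemize}
\item of type (D) if some 1-characteristic goes from $x=0$ to $x=1$ within $0<t<T$, with positive speed at both ends;
\item of type (U) if $\la_1<0<\la_2$ everywhere, and both characteristics through some interior point join the two lateral sides within $0<t<T$.
\end{itemize}
\end{defn}

\begin{rem}\label{scale}
A return trajectory can be prolonged by $U^*$. A return trajectory on $[0,T]\times[\kappa,1-\kappa]$ gives, by dilation, one on $[0,1]$ of duration $T/(1-2\kappa)$.
\end{rem}

We set
\[
r_0=r^*+\frac{(1-M)^+}{2N},\qquad s_0=s^*+\frac{(1-M)^+}{2\beta},
\]
\[
Q(r)=(s^*-r)^\beta\la_2(r,s^*),\qquad t_0=1/Q(r_0).
\]
If $M\ge1$, then $t_0=1/(M+1)$. If $M<1$, then $\la_1(r_0,s^*)=\la_1(r^*,s_0)=0$. In that case $Q$ is maximal at $r_0$, since $Q'=-\beta c^{\beta-1}\la_1$, and Bernoulli's inequality gives
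\begin{equation}\label{t0}
t_0=\frac1{2\mu^N}<\frac1{M+1}.
\end{equation}

Our first proposition, proved in Appendix A, provides the entropies.

\begin{prop}\label{ent}
Let $\bar s>s_0$, $\bar c=\bar s-r^*$ and $\bar\la=\La_1(\bar c)>0$. There are locally bounded Borel functions $\eta\ge0$ and $q$ on $\Omega$ with the following properties, where $G=q-\la_2\eta$.
\begin{itemize}
\item[(a)] Let $U$ be a solution on a closed region between two disjoint Lipschitz graphs $x=\chi_1(t)$ and $x=\chi_2(t)$. Then $\omega=\eta(U)\,dx-q(U)\,dt$ has zero integral on every closed Lipschitz curve in this region.
\item[(b)] On $s=\bar s$ one has $G\le0$, and $\eta=q=0$ if $r\ge r^*$.
\item[(c)] If $r=r^*$, $s\le\bar s$ and $v\le\la_1^+$, then $\eta v-q\ge v-\bar\la$. Equality holds if moreover $s\ge s^*$ and $v=\la_1^+$.
\item[(d)] On $s=s^*$ one has $G\ge0$. If $M<1$ and $Q(r)>0$, then $q(r,s^*)\ge t_0\,q(r_0,s^*)\,Q(r)$.
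\item[(e)] The function
\begin{equation}\label{theta}
\theta(\bar s)=\frac1{\bar\la}\Big(\frac12-\eta(U^*)+t_0\,q(r_0,s^*)\Big)
\end{equation}
satisfies $2\inf_{\bar s>s_0}\theta(\bar s)=\Td<2t_0$. If $M\ge1$, then
\begin{equation}\label{theta1}
2\theta(\bar s)=2t_0-\frac{1-4t_0\bar c^{-\beta}}{\La_1(\bar c)},
\end{equation}
which decreases strictly for $1<\bar c\le c_d$ and is minimal at $c_d$.
\end{itemize}
\end{prop}

The upstream trajectory is a rarefaction followed by a compression.

\begin{prop}\label{up}
If $M<1$ and $T>\Tu$, there is a return trajectory of type (U).
\end{prop}

\begin{proof}
If $M=0$, then $\Tu=1$ and we take $\overline U=U^*$. Let $M>0$ and $c_u<\bar c<1$. Consider the 2-rarefaction centred at the origin, with $r=r^*$ and $x=\La_2(c)t$ for $\bar c\le c\le1$. The 1-characteristic from $(0,1)$ enters the fan at $t=1/2$. Inside the fan it satisfies
\[
t=\frac1{2c^N},\qquad x=\frac{\La_2(c)}{2c^N}>\frac12 .
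\]
So it reaches $x=1/2$ after leaving the fan, at a time which tends to $\Tu/2$ as $\bar c\downarrow c_u$.

Replace the initial jump by a smooth monotone transition on $[-\vep,0]$, and call $V$ the resulting smooth rarefaction. For small $\vep$, the characteristic reaches $x=1/2$ at a point $O=(\hat t,1/2)$ behind the wave, with $\hat t$ close to $\Tu/2$. The 2-characteristic $\Sigma_2$ through $O$ is a straight line which meets $t=0$ in $x<0$, and $V$ is constant near it. On $[0,2\hat t]\times[0,1]$ set
\begin{equation}\label{reflect}
\overline U=V\ \text{ to the right of }\Sigma_2,\qquad \overline U=\widetilde V\ \text{ to the left of }\Sigma_2,
\end{equation}
where $\widetilde V(t,x)=V(2\hat t-t,1-x)$. This is a return trajectory with $\la_1<0<\la_2$. The 1-characteristic through $O$ joins $(0,1)$ to $(2\hat t,0)$. Hence the restriction to $[\kappa,1-\kappa]$ is of type (U), and Remark \ref{scale} concludes the proof.
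\end{proof}

The downstream trajectory begins with a compression which enters at $x=0$ and focuses just beyond $x=1$. When $M<1$, a rarefaction entering at $x=1$ first makes the outflow sonic.

\begin{prop}\label{down}
Let $\bar s>s_0$, with $\theta(\bar s)<t_0$ if $M<1$. For every $T>2\theta(\bar s)$ there is a return trajectory of type (D) with values in $[r^*,r_0]\times[s^*,\bar s]$.
\end{prop}

\begin{proof}
The rectangle $[r^*,r_0]\times[s^*,\bar s]$ is a compact subset of $\Omega$, and all states below belong to it. Let $\vep>0$ be small.

\emph{Step 1: the rarefaction.} Let $r(\sigma)$ be smooth and nondecreasing, equal to $r^*$ for $\sigma\le1$ and to $r_0$ for $\sigma\ge1+\vep$. The simple wave equal to $(r(\sigma),s^*)$ on the line $x=\sigma+\la_1(r(\sigma),s^*)t$ is smooth for $t\ge0$. It equals $(r_0,s^*)$ on $x=1+\vep$.

Let $\Gamma$ be its 2-characteristic through the origin, prolonged as a straight line for $t<0$. It meets the line $\sigma$ at a time $\vartheta(\sigma)$, with $\vartheta'=(1+2Nr'\vartheta)/(2c)\ge1/2$. It reaches $x=1+\vep$ at a time $t_\vep=\vartheta(\sigma_1)$. Integrating $\omega_2$ around the region bounded by $\Gamma$, $t=0$ and $x=1+\vep$ gives $t_\vep Q(r_0)=1+O(\vep)$. Thus $t_\vep=t_0+O(\vep)$.

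\emph{Step 2: the compression.} Let $s(y)$ be smooth and nondecreasing, equal to $s^*$ near $y=0$ and to $\bar s$ for $y\ge\vep$. On the quadrant $\sigma\le\sigma_1$, $y\ge0$, put $c=s(y)-r(\sigma)$ and solve the linear Goursat problem
\[
Z_y=\frac{Nr'}cW,\qquad W_\sigma=-\frac{Ns'}cZ,\qquad Z(\sigma,0)=c^N\vartheta',\qquad W(\sigma_1,y)=c^N .
\]
Integrated forward in $y$ and backward in $\sigma$, this is a Volterra system with nonnegative kernels. So its solution is smooth, with $Z\ge Z(\sigma,0)$ and $W\ge W(\sigma_1,y)$. The two equations imply the compatibility conditions for
\[
t_\sigma=c^{-N}Z,\qquad t_y=c^{-N}W,\qquad x_\sigma=\la_2t_\sigma,\qquad x_y=\la_1t_y .
\]
We integrate these so that $y=0$ parametrizes $\Gamma$. Then $t(\sigma_1,y)=t_\vep+y$ and $x(\sigma_1,y)\ge1+\vep$.

The derivatives $t_\sigma$ and $t_y$ have positive lower bounds. So each level set of $t$ is a graph over a half-line in $\sigma$, along which $dx/d\sigma=2ct_\sigma$ has a positive lower bound. Therefore $(\sigma,y)\mapsto(t,x)$ is a diffeomorphism onto the region to the left of the curves $y=0$ and $\sigma=\sigma_1$. There $(r(\sigma),s(y))$ solves \eqref{sys}, and it coincides with the simple wave near $\Gamma$.

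We obtain a smooth solution $V$ whose domain contains $[0,t_\vep]\times\R$ and $[0,\infty)\times[0,1]$. It satisfies $V(0,\cdot)=U^*$ on $[0,1]$, $r_x\ge0$ and $s_x\le0$.

\emph{Step 3: the slow characteristic.} If $M\ge1$, let $\sigma_0=y_0=0$. If $M<1$, choose $y_0$ with $s(y_0)=s_0$. For $\sigma\in[0,1]$, the 1-characteristic $\sigma$ has speed at least $M-1$, and its leftmost point is at $y=y_0$. By \eqref{t0},
\[
x(0,y_0)\le0<1-(1-M)(t_\vep+\vep)\le x(1,y_0).
\]
So $x(\sigma_0,y_0)=0$ for some $\sigma_0\in[0,1)$.

In both cases, let $x=X(t)$ be the curve which follows $x=0$ from the origin to the point $(\sigma_0,y_0)$, and then follows the characteristic $\sigma=\sigma_0$. Along it $r=r^*$, $s$ increases from $s^*$ to $\bar s$, and $X'=\la_1^+$. In particular $X$ is convex and $X'\le\bar\la$.

By (c), the integral of $\omega$ along $X$ up to the point $(\sigma_0,\vep)$ is the value of $X(t)-\bar\la t$ there. This value is the minimum of $X(t)-\bar\la t$. By (a), we may instead integrate along $t=0$ up to $x=1+\vep$, along $x=1+\vep$ up to $t_\vep$, along $\sigma=\sigma_1$ up to $y=\vep$, and back along $y=\vep$. The third piece contributes $O(\vep)$, and the fourth contributes nothing by (b). Thus
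\[
X(t)-\bar\la t\ge\eta(U^*)-t_0\,q(r_0,s^*)-O(\vep)\qquad\text{for all }t\ge0 .
\]
Hence $X$ reaches a point $O=(\hat t,1/2)$ with $\hat t\le\theta(\bar s)+O(\vep)$.

We may assume that $s(y)$ is constant for $y\ge y_1$, for some $y_1<y(O)$ with $y_1\le\vep$. Indeed, if $y(O)\le\vep$, take $y_2<y(O)$ very close to $y(O)$. Multiply $s'$ by a cutoff which equals $1$ for $y\le y_2$ and vanishes for $y\ge y_1>y_2$. This does not change $V$ for $y\le y_2$, and $W$ remains locally bounded as $y_1\downarrow y_2$. At $y=y_2$ we have $X<1/2$ and $X'$ close to $X'(\hat t)>0$. So for $y_1$ close to $y_2$, the new curve $X$ passes $y=y_1$ before it reaches $1/2$, and $\hat t$ changes by less than $\vep$. In particular $V$ is constant near $O$.

\emph{Step 4: reflection.} Let $\widetilde V(t,x)=V(2\hat t-t,1-x)$. If $M\ge1$, then $r$ is constant, and we define $\overline U$ by \eqref{reflect}.

If $M<1$, then $\hat t<t_\vep$. Solve \eqref{sys} on the line for $t\ge\hat t$, with data $\widetilde V$ for $x\le1/2$ and $V$ for $x\ge1/2$. Let $\Sigma_1,\Sigma_2$ be the characteristics from $O$. The solution $\widehat U$ equals $\widetilde V$ to the left of $\Sigma_1$ and $V$ to the right of $\Sigma_2$. It stays smooth as long as its first derivatives are bounded. By Lax's equations \cite{Lax},
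\[
(\partial_t+\la_i\partial_x)z_i=-2Nc^\beta z_i^2,\qquad z_1=c^{-\beta}r_x,\quad z_2=c^{-\beta}s_x,
\]
a derivative which is initially nonnegative stays nonnegative and bounded along its characteristic. Now $r_x$ can be negative only to the left of $\Sigma_1$, and $s_x$ only to the right of $\Sigma_2$. In these regions $\widehat U$ is known to be smooth. So $\widehat U$ exists up to time $\min(t_\vep,2\hat t)$.

If $t_\vep<2\hat t$, we restart at time $t_\vep$ after replacing $s$, to the right of $\Sigma_2$, by its value on $\Sigma_2$. This changes $s$ only ahead of the characteristic $y=\vep$. That characteristic has bounded speed and lies in $x\ge1$ at time $t_\vep+\vep$. So nothing changes in $x\le1-\kappa$, for some $\kappa=O(\vep)$. Now $s_x\ge0$ everywhere, and the same argument continues $\widehat U$ up to $2\hat t$.

Choose $t'$ with $0<X(t')<\kappa$. At time $2\hat t-t'$ the curve $\Sigma_1$ is at $1-X(t')>1-\kappa$, so $\widehat U=\widetilde V$ on $[\kappa,1-\kappa]$. On this interval we take $\overline U=\widehat U$ for $\hat t\le t\le 2\hat t-t'$ and $\overline U=\widetilde V$ for $2\hat t-t'\le t\le2\hat t$. For $t\le\hat t$ we set $\overline U(t,x)=\overline U(2\hat t-t,1-x)$.

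In both cases $\overline U$ is a return trajectory on $[0,2\hat t]\times[\kappa,1-\kappa]$, with $\kappa=O(\vep)$. The curve $X$ and its mirror image form a 1-characteristic which crosses this interval with positive speed. Remark \ref{scale} concludes the proof.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{amp}}

We first pass from trajectories to controllability, by the arguments of \cite{CGW,LiRao}.

\begin{prop}\label{glue}
If there is a return trajectory $\overline U$ of type (D) or (U) on $[0,T]$, then \eqref{sys} is locally controllable at $U^*$ in time $T$. For data $\nu$-close to $U^*$ in $C^1$, the solution is $O(\nu)$-close to $\overline U$.
\end{prop}

\begin{proof}
Let $A={\rm diag}(\la_1,\la_2)$. Extend $\overline U$ by $U^*$ to $\R\times[0,1]$. Then extend it to a smooth $\Omega$-valued function on $[-S,T+S]\times\R$, constant for large $|x|$, where $S$ is large. The function $F=\overline U_t+A(\overline U)\overline U_x$ vanishes for $0\le x\le1$.

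Consider $U_t+A(U)U_x=F$ on the line, with data at some time which are $O(\nu)$-close to $\overline U$ in $C^1$. The difference $D=U-\overline U$ satisfies
\[
D_t+A(U)D_x=(A(\overline U)-A(U))\overline U_x .
\]
Apply Gronwall's inequality to $D$ and $D_x$ along the characteristics, as in \cite[Proposition 3.1]{CGW}. For small $\nu$, it shows that $U$ exists on $[-S,T+S]$ and that $D=O(\nu)$ in $C^1$. Extending the data, we obtain such solutions $U^f$ and $U^b$, which take on $[0,1]$ the prescribed values at $t=0$ and at $t=T$ respectively.

For type (D), let $(t_O,1/2)$ lie on the given characteristic. Fix $h>0$ small, and then take $\nu$ small. The 1-characteristic of $U^f$ through $(t_O,1/2+h)$ lies in $x<0$ at some time $t_1\in(0,t_O)$. That of $U^b$ through $(t_O,1/2-h)$ lies in $x>1$ at some time $t_2\in(t_O,T)$. Using a cutoff, take a third solution $U^m$ which at time $t_O$ equals $U^f$ for $x\ge1/2+h$ and $U^b$ for $x\le1/2-h$. By finite speed of propagation, $U^m=U^f$ on $\{t_1\}\times[0,1]$ and $U^m=U^b$ on $\{t_2\}\times[0,1]$. We concatenate $U^f$, $U^m$ and $U^b$ at these times.

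For type (U), let $(t_O,x_O)$ be the given point. Apply the same perturbation argument to $U_x+A(U)^{-1}U_t=0$ on $\R\times[0,1]$. On $x=x_O$ take data close to $\overline U$, equal to $U^f$ for $-S\le t\le t_O-h$ and to $U^b$ for $t_O+h\le t\le T+S$. For $S$ large and $h,\nu$ small, the domains of determinacy of these two segments contain $\{0\}\times[0,1]$ and $\{T\}\times[0,1]$ respectively. So the solution takes the prescribed values.
\end{proof}

We turn to the lower bound. Let $U$ be any solution on $R=[0,T]\times[0,1]$ with $U(0,\cdot)=U^*$. First,
\begin{equation}\label{triangle}
U=U^*\qquad\text{for }(M+1)t\le x\le1-(1-M)^+t .
\end{equation}
Indeed, $D=U-U^*$ satisfies $D_t+A(U^*)D_x=O(|D|)$, and we apply Gronwall's inequality along the lines of speeds $M\pm1$.

Next we locate what remains of the initial data. Extend $\la_i(U)$ to a $C^1$ function on $[0,T]\times\R$ which is constant for large $|x|$. Let $Y_i(t,x)$ be the foot at $t=0$ of the $i$-characteristic through $(t,x)$. Define Lipschitz functions $X_i^-\ge0$ and $X_i^+\le1$ by
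\[
Y_i(t,X_i^-(t))=\max_{t'\le t}Y_i(t',0),\qquad Y_i(t,X_i^+(t))=\min_{t'\le t}Y_i(t',1).
\]
Then $X_i^-(t)\le x\le X_i^+(t)$ if and only if the backward $i$-characteristic from $(t,x)$ stays in $R$. At such points $r=r^*$ if $i=1$, and $s=s^*$ if $i=2$. Each of these curves is a characteristic while it is away from its own boundary. Since the maximum is nondecreasing and the minimum nonincreasing, for almost every $t$ we have
\begin{equation}\label{slide}
\begin{aligned}
&(X_i^-)'=\la_i,\quad\text{or else}\quad X_i^-=0,\ \ (X_i^-)'=0,\ \ \la_i<0;\\
&(X_i^+)'=\la_i,\quad\text{or else}\quad X_i^+=1,\ \ (X_i^+)'=0,\ \ \la_i>0 .
\end{aligned}
\end{equation}

\begin{prop}\label{front}
Suppose that the 2-characteristic $\Gamma$ from the origin stays in $R$ until it reaches $x=1$, at a time $t_\Gamma$. Then $t_\Gamma\ge t_0$, and for every $\bar s>s_0$,
\[
\int_\Gamma\omega\le\eta(U^*)-t_0\,q(r_0,s^*).
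\]
\end{prop}

\begin{proof}
If $M\ge1$, both are equalities by \eqref{triangle}. Let $M<1$, and let $B$ be the graph of $X_2^+$ on $[0,t_\Gamma]$. It goes from $(0,1)$ to the endpoint of $\Gamma$, and $s=s^*$ between $\Gamma$ and $B$. The form $\omega_2$ is closed there and vanishes on $\Gamma$, so $\int_B\omega_2=-1$.

We use \eqref{slide}. Where $B$ has speed $\la_2$, we have $\omega_2=0$ and $\omega=-G\,dt$. Elsewhere $\omega_2=-Q(r)\,dt$ with $0<Q(r)\le1/t_0$, and $\omega=-q\,dt$. Hence $t_\Gamma\ge t_0$. By (d), in both cases $\omega\le t_0\,q(r_0,s^*)\,\omega_2$ along $B$. Finally $\int_\Gamma\omega=\eta(U^*)+\int_B\omega$ by (a).
\end{proof}

The next proposition is the main step of this section.

\begin{prop}\label{low}
Suppose that $r(T,x)\ne r^*$ for all $x\in[0,1]$. Then there is a continuous curve $x=X(t)$, $0\le t\le\tau$, which joins the two lateral sides of $R$ and on which $r=r^*$, such that the first time $\hat t$ with $X(\hat t)=1/2$ satisfies $2\hat t\ge T^*$.
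\end{prop}

\begin{proof}
By assumption $X_1^-(T)>X_1^+(T)$. Let $\tau$ be the first time at which $X_1^-=X_1^+$. The common value is $0$ or $1$, since otherwise two distinct characteristics would meet. As $T^*<2t_0$ by (e), in each case we may assume that $\hat t<t_0$.

\emph{Case 1: the common value is $1$.} Take $X=X_1^-$, so that $X'\le\la_1^+$. At a point of $X$ where $s\ge s^*$ we have $\la_2>\la_1^+$. So a 2-characteristic carrying a value $s\ge s^*$ can cross $X$ only from left to right. If it starts on $X$, it therefore stays to the right of $X$ until it reaches $x=1$, which happens by time $\tau$. In particular Proposition \ref{front} applies, and $t_0\le t_\Gamma\le\tau$.

Let $t\le t_0$, and let $\bar s$ be the maximum of $s$ along $X$ up to time $t$. It is attained at some time $t_p$. We claim that
\begin{equation}\label{key}
X(t)\le\frac12+\bar\la\,\big(t-\theta(\bar s)\big)\qquad\text{if }\bar s>s_0 .
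\end{equation}
The 2-characteristic from $(t_p,X(t_p))$ stays between $X$ and $\Gamma$ up to time $t_\Gamma$. Along it $\omega=-G\,dt\ge0$ by (b). On the segment $t=t_\Gamma$ leading from it to $x=1$, we have $\omega=\eta\,dx\ge0$. Using in turn $X'\le\bar\la$, (c), (a) and Proposition \ref{front}, we get
\[
X(t)-\bar\la t\le X(t_p)-\bar\la t_p\le\int_{X|_{[0,t_p]}}\omega\le\int_\Gamma\omega\le\eta(U^*)-t_0\,q(r_0,s^*).
\]
This is \eqref{key}.

Now take $t=\hat t$. If $\bar s>s_0$, then $2\hat t\ge2\theta(\bar s)\ge\Td$. If $\bar s\le s_0$, then $X'\le(M-1)^+$, so $M>1$ and $2\hat t\ge1/(M-1)$. The last number is the limit of \eqref{theta1} as $\bar c\downarrow1$, so again $2\hat t\ge\Td$.

\emph{Case 2: the common value is $0$.} Take $X=X_1^+$. If $M\ge1$, then $X=1$ for $t\le t_0$ by \eqref{triangle}, which contradicts $\hat t<t_0$. So $M<1$. By \eqref{triangle}, $X(t)=1-(1-M)t$ until $X$ meets $\Gamma$ at $t=1/2$. Hence $\hat t\ge1/2$. Afterwards $\Gamma$ lies to the right of $X$ as long as both are in $x<1$. If $X$ returned to $x=1$ by time $\hat t$, then $\Gamma$ would reach $x=1$ before $t_0$, against Proposition \ref{front}. So $X$ is a 1-characteristic on $[0,\hat t]$.

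We conclude by an inequality of Hopf--Lax type. Let $v=1/(2\hat t)\in(0,1]$, and define $\hat c\in(0,1]$ by $\La_2(\hat c)=v$. The curve $\xi(t)=\max(vt,X_1^-(t))$ joins the origin to $(\hat t,1/2)$ and lies between $X_1^-$ and $X$. The form $\omega_1$ is closed in this region and vanishes on $X$, so $\int_\xi\omega_1=1$. By \eqref{slide}, $\omega_1$ also vanishes on the part of $\xi$ where $\xi>vt$. Therefore
\[
1\le\hat t\,\max_{c>0}c^\beta\big(v-\La_1(c)\big)=2\hat t\,\hat c^N=\frac{\hat c^N}{\La_2(\hat c)} .
\]
Thus $\hat c\le c_u$, and $2\hat t=1/\La_2(\hat c)\ge1/\La_2(c_u)=\Tu$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}:} Assertion (i) follows from Propositions \ref{ent}(e), \ref{up}, \ref{down} and \ref{glue}.

For (ii), let $U^\vep=(1+\vep)(r^*,s^*)$ if $M\le1$, in which case $r^*<0$. Let $U^\vep=(r^*+\vep,s^*)$ if $M>1$. In both cases $r^\vep\ne r^*$. The time $T^*_\vep$ associated with $U^\vep$ tends to $T^*$ as $\vep\to0$: in the first case the Mach number is unchanged, and in the second \eqref{Td1} is continuous in $M$.

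Suppose that a solution joins $U^*$ to $U^\vep$ in time $T$. Proposition \ref{low} gives a curve $X$ and a time $\hat t\ge T^*/2$. Applied to $U(T-t,1-x)$, it gives a second curve joining the lateral sides. On this curve $r=r^\vep$, and it meets $x=1/2$ only at times $t\le T-T_\vep^*/2$.

Follow $X$ up to $(\hat t,1/2)$, and then follow $x=1/2$ up to $t=T$. This path joins the bottom of $R$ to the top, so it meets the second curve. The meeting point is not on $X$, where $r=r^*$. Hence $T^*/2\le T-T^*_\vep/2$. If $T<T^*$, this is false for small $\vep$.

For (iii), we have $T^*<2t_0\le2/(M+1)$ by (e) and \eqref{t0}. If $T\le1/(M+1)$, the point $(T/2,1/2)$ lies in the region \eqref{triangle}. If $T<1/(M+1)$, it also lies in the corresponding backward region of any constant target close to $U^*$. So local controllability fails, and $T^*\ge1/(M+1)$ by (i). If $M>1$, then $\Td<1/(M-1)$, because \eqref{theta1} decreases strictly from this value. If $0<M<1$, Bernoulli's inequality gives $c_u^N=\La_2(c_u)<M+1+2(c_u^N-1)$, that is, $\Tu<1/(1-M)$. \qed

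\medskip
\noindent{\bf Proof of Theorem \ref{amp}:} Here $t_0=1/2$, $r_0=r^*$ and $s_0=s^*$. By \eqref{theta1}, $T_\delta$ is the infimum of $2\theta(\bar s)$ over $s^*<\bar s<s^*+\delta$, and it is continuous in $\delta$. Propositions \ref{down} and \ref{glue} give (i).

For (ii), we check that $2\hat t\ge T_\delta$ in Proposition \ref{low}. Along $X$ we now have $|X'|\le2\beta\delta$. In Case 1 with $\hat t\le t_0$, the claim follows from \eqref{key} as before. In Case 1 with $\hat t>t_0$, \eqref{key} and \eqref{theta1} give $X(t_0)\le1-(1+\delta)^{-\beta}$. Hence
\[
\hat t\ge\frac12+\frac{(1+\delta)^{-\beta}-1/2}{2\beta\delta}=\theta(s^*+\delta)\ge\frac{T_\delta}2 .
\]
In Case 2 we have $X(t_0)=1$, so $\hat t\ge\frac12+\frac1{4\beta\delta}>\theta(s^*+\delta)$. Relative to $U^\vep$, the amplitude bound holds with $\delta+O(\vep)$. We conclude as for Theorem \ref{main}. \qed

\section{Some models}

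\noindent{\bf Model 1:} Saint-Venant equations,
\[
H_t+(HV)_x=0,\qquad V_t+\big(V^2/2+gH\big)_x=0 .
\]
For classical solutions this is \eqref{gas} with $\gamma=2$ and $c=\sqrt{gH}$. So $\beta=1/2$, $N=3/2$, and $M$ is the Froude number. The equations for $c_u$ and $c_d$ are cubic in $w=\sqrt c$. For $M<1$, \eqref{Tu} reads $w^3-3w^2+2=M$, and gives
\[
\Tu=\Big(1-2\sin\big(\tfrac13\arcsin\tfrac M2\big)\Big)^{-3}.
\]
For $M=1$, \eqref{Td1} reads $w^3-3w^2+1=0$. So $1/w=2\sin\frac\pi{18}$ and $\Td=1-w^{-3}=2-3/w$. At a critical flow, therefore,
\[
T^*=\Big(2-6\sin\frac\pi{18}\Big)\frac L{\sqrt{gH^*}}\approx0.958\,\frac L{\sqrt{gH^*}} .
\]
This is less than the minimal time $L/\sqrt{gH^*}$ for still water of the same depth. Our nearly optimal trajectories raise the depth by a factor close to $w^4\approx69$. Under the bound of Theorem \ref{amp} the time is
\[
T_\delta=\Big(1+\frac1\delta\Big(\frac2{\sqrt{1+\delta}}-1\Big)\Big)\frac L{\sqrt{gH^*}},\qquad 0<\delta\le w^2-1\approx7.29 .
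\]
Finally, $\Tu<1.43$ for $M\le1/3$, and $\Td<2t_0\le(9/7)^{3/2}$ for $M\ge1/3$. Hence $T^*<1.46\,L/\sqrt{gH^*}$ for every Froude number.

\medskip
\noindent{\bf Model 2:} Monatomic gas, $\gamma=5/3$. Here $\beta=1$ and $P_1(z)=z$. For $M<1$, with $w=c_0/\bar c$, one finds $e(z)=(1-w)(1-zw/c_0^2)$. Therefore $\Tu=(2-\sqrt{1+M})^{-2}$ and
\[
\Td=\frac{16}{(3+M)^2}-\frac1{3-M}\max_{0<w<1}\Big[\frac{w(1-2w)}{1-w}-\frac{8(1-M)^2}{(9-M^2)^2}\,w^2\Big].
\]
At the sonic state $c_d=2+\sqrt2$ and $T^*=(\sqrt2-\frac12)L/c^*$.

\appendix
\section{Proof of Proposition \ref{ent}}

Let $f_0\ge0$ be a bounded Borel function with compact support in $(r^*,\infty)$. For $(r,s)\in\Omega$ put
\[
\Delta(r,s)=(r^*,r)\times(s,\infty)\ \text{ if } r\ge r^*,\qquad \Delta(r,s)=(r,r^*)\times(r^*,s)\ \text{ if } r\le r^*,
\]
the second set being empty when $s\le r^*$. Define $f$ as the sum of the Neumann series of
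\begin{equation}\label{volt}
f(r,s)=f_0(s)+\beta N\iint_{\Delta(r,s)}\frac{f(r',s')}{(s'-r')^2}\,dr'\,ds' .
\end{equation}
All terms are nonnegative. They vanish for $s$ above the support of $f_0$ if $r\ge r^*$, and for $s$ below it if $r\le r^*$. So only bounded kernels on bounded sets occur. The equation is of Volterra type in $r$, so the series converges locally uniformly. Set
\[
\eta=c^\beta f,\qquad q=\la_2\eta+G,\qquad
G=\begin{cases}2N\int_s^\infty\eta(r,s')\,ds',& r\ge r^*,\\[2pt] G^*-2N\int_r^s\eta(r,s')\,ds',& r\le r^*,\end{cases}
\]
where $G^*=2N\int_{r^*}^\infty\eta(r^*,s')\,ds'$. The two definitions agree on $r=r^*$.

Suppose first that $f_0$ is smooth. Then $\eta$ and $q$ are locally Lipschitz, and smooth on each side of $r=r^*$. There $f_{rs}=-\beta Nf/c^2$ and $G_s=-2N\eta$. These two relations give $\partial_s(G_r+2c^Nf_r)=0$. The bracket vanishes for large $s$ if $r>r^*$, and for small $s$ if $r<r^*$. Hence
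\begin{equation}\label{Gr}
G_r=-2c^Nf_r .
\end{equation}
The formulas for $G_s$ and $G_r$ say exactly that $q_s=\la_2\eta_s$ and $q_r=\la_1\eta_r$.

For a solution $U$ it follows that $\eta(U)_t+q(U)_x=0$ where $r\ne r^*$. This also holds almost everywhere on $\{r=r^*\}$. Indeed, on that set $\eta(U)$ and $q(U)$ have almost everywhere the same derivatives as $\eta(r^*,s)$ and $q(r^*,s)$. So $\omega$ is a closed locally Lipschitz form, and (a) holds.

We now choose
\[
f_0(s)=\frac1{(s-r^*)^\beta}\Big[1-\Big(\frac{\max(s,s_0)-r^*}{\bar c}\Big)^\beta\Big]\ \text{ for } s^*\le s\le\bar s,\qquad f_0=0\ \text{ elsewhere}.
\]

\medskip\noindent\emph{Proof of (a).} This $f_0$ is, at every point, the limit of uniformly bounded smooth nonnegative functions supported in a fixed compact subset of $(r^*,\infty)$. The corresponding $\eta$ and $q$ converge at every point, with locally uniform bounds, and so does $f_r$ for $r\neq r^*$. By dominated convergence, (a) and \eqref{Gr} pass to the limit.

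\medskip\noindent\emph{Proof of (b).} If $r\ge r^*$, then $f=0$ for $s\ge\bar s$. If $r\le r^*$, then $f\ge f_0$, so $\eta(r,s)\ge\eta(r^*,s)$ for $s^*\le s\le\bar s$. This gives $G(r,\bar s)\le0$.

\medskip\noindent\emph{Proof of (c).} On $r=r^*$ we have $0\le\eta\le1$. So it suffices to show that $q+(1-\eta)\la_1^+\le\bar\la$, with equality on $[s^*,\bar s]$.

On $[s_0,\bar s]$ we have $1-\eta=(c/\bar c)^\beta$. Since $(c^\beta\la_1)_s=\la_2(c^\beta)_s$, the left-hand side is constant there, and it equals $\bar\la$ at $\bar s$. If $M<1$, then on $[s^*,s_0]$ the functions $\eta$ and $q$ are constant and $\la_1^+=0$. For $s<s^*$ we have $\eta=0$ and, writing $\eta^*=\eta(U^*)$,
\[
q=G(U^*)=\bar\la-(1-\eta^*)(M-1)^+-\eta^*(M+1)\le\bar\la-(M-1)^+\le\bar\la-\la_1^+ .
\]

\medskip\noindent\emph{Proof of (d).} Let $s=s^*$. For $r\le r^*$ we have $f=f_0(s^*)$ and $G=G^*\ge0$. For $r\ge r^*$ we have $f_r\ge0$ and $G\ge0$ by definition. On the interval where $Q>0$ we have $q/Q=f+G/Q$. By \eqref{Gr} and $Q'=-\beta c^{\beta-1}\la_1$,
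\[
\frac{d}{dr}\frac qQ=\la_1\Big(\frac{f_r}{\la_2}+\frac{\beta c^{\beta-1}G}{Q^2}\Big).
\]
The bracket is nonnegative. If $M<1$, then $\la_1$ changes sign from negative to positive at $r_0$. So $q/Q$ is minimal at $r_0$, which is (d).

\medskip\noindent\emph{Proof of (e).} Let $M\ge1$. Then $\eta^*=1-\bar c^{-\beta}$ and $q(U^*)=\bar\la-(M-1)\bar c^{-\beta}$, which gives \eqref{theta1}. The derivative of \eqref{theta1} in $\bar c$ has the sign of $\bar c^N-2t_0\La_2(\bar c)$. So the minimum is at $c_d$, where the value is $2t_0-1/\La_2(c_d)=2t_0(1-c_d^{-N})$.

Let $M<1$. Then $q(U^*)=\bar\la$. Integrating $q_r=\la_1\eta_r$ by parts on $[r^*,r_0]$ gives
\begin{equation}\label{theta2}
2\theta(\bar s)=2t_0-\frac1{\bar\la}\Big[2\eta^*-1-4Nt_0\int_{r^*}^{r_0}\big(\eta^*-\eta(r,s^*)\big)\,dr\Big].
\end{equation}
The solution of $f_{rs}=-\beta Nf/c^2$ which equals $1$ on $r=r^*$ and on $s=s'$ is Riemann's classical function (see \cite{CF})
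\[
\mathcal P(r,s;s')=P_\beta\Big(1+\frac{2(r-r^*)(s'-s)}{(s-r)(s'-r^*)}\Big).
\]
By superposition, $f=f_0(s)+\int_s^\infty f_0(s')\,\partial_{s'}\mathcal P\,ds'$ for $r\ge r^*$. Thus $\eta(r^*+z,s^*)=e(z)$, and the infimum of \eqref{theta2} is \eqref{Td2}.

Finally let $\bar s\to\infty$. Then $f_0$ increases to $(s-r^*)^{-\beta}$ on $s\ge s^*$. So on $[r^*,r_0]\times[s^*,\infty)$, the function $f$ increases to the unique bounded solution of \eqref{volt} with this datum. By direct substitution, that solution is $(s-r)^{-\beta}$. Hence $\eta(r,s^*)\to1$, and the bracket in \eqref{theta2} tends to $1$. It is therefore positive for large $\bar s$, which proves $\Td<2t_0$. \qed

\begin{thebibliography}{00}

\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, Mathematical Surveys and Monographs {\bf 136}, American Mathematical Society, Providence, RI, 2007.

\bibitem{CGW} J.-M. Coron, O. Glass, Z. Wang, Exact boundary controllability for 1-D quasilinear hyperbolic systems with a vanishing characteristic speed, SIAM J. Control Optim. 48 (2009), pp. 3105--3122; arXiv:0902.2568.

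\bibitem{CF} R. Courant, K. O. Friedrichs, \emph{Supersonic Flow and Shock Waves}, Interscience, New York, 1948.

\bibitem{Euler} \emph{Exact boundary controllability of the one-dimensional full Euler equations for all adiabatic exponents}, preprint, arXiv:2612.36716.

\bibitem{Glass} O. Glass, On the controllability of the 1-D isentropic Euler equation, J. Eur. Math. Soc. 9 (2007), pp. 427--486.

\bibitem{Gugat} M. Gugat, Boundary controllability between sub- and supercritical flow, SIAM J. Control Optim. 42 (2003), pp. 1056--1070.

\bibitem{Lax} P. D. Lax, Development of singularities of solutions of nonlinear hyperbolic partial differential equations, J. Math. Phys. 5 (1964), pp. 611--613.

\bibitem{LiRao} T.-T. Li, B. P. Rao, Exact boundary controllability for quasilinear hyperbolic systems, SIAM J. Control Optim. 41 (2003), pp. 1748--1755.

\bibitem{Serre} D. Serre, La compacit\'e par compensation pour les syst\`emes hyperboliques non lin\'eaires de deux \'equations \`a une dimension d'espace, J. Math. Pures Appl. 65 (1986), pp. 423--468.

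\bibitem{Shm} Yu. D. Shmyglevskii, Variational problems of gas dynamics, U.S.S.R. Comput. Math. Math. Phys. 20 (1980), no. 5, pp. 113--127.

\bibitem{Sidorov} A. F. Sidorov, Optimal shockless compression of gas layers, Dokl. Akad. Nauk SSSR 313 (1990), pp. 283--287.

\bibitem{ZLH} Y. Zhuo, Z. Liu, F. Huang, A geometric characterization of boundary controllability for hyperbolic conservation laws, preprint, arXiv:2612.50524.

\end{thebibliography}
\end{document}
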